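# The empirical distribution function of φ-dependent and β-dependent sequences. Optimal bounds and exact conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dedecker and Prieur measure dependence by the uniform distance between the distribution function of one future observation and its conditional version given the past. We determine what their coefficients $\phi$ and $\beta$ imply for the empirical distribution function in $\mathbb R^d$. For every prescribed decay of $\phi$, every sample size and every finite $p\ge1$, we find the largest possible $\mathbb L^p$ norm of the Kolmogorov statistic, up to constants depending only on $d$. If $\sum\phi(k)\sqrt{\log k/k}<\infty$, a Dvoretzky–Kiefer–Wolfowitz inequality holds, and so does Donsker's theorem for stationary ergodic sequences. For such sequences, Donsker's theorem also holds if $\sum k^{-1}(\sum_{i\ge k}\beta(i)/\log k)^{1/2}<\infty$. Both conditions are exact: every nonincreasing rate violating one of them dominates the corresponding coefficients of a stationary ergodic counterexample. In particular, unlike in the mixing case, summability of $\beta$ does not imply Donsker's theorem.

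## 1. Introduction and definitions

Let $(X_i)_{i\in\mathbb Z}$ be random variables with values in $\mathbb R^d$, and let $\mathcal M_i=\sigma(X_j,j\le i)$. We order $\mathbb R^d$ coordinatewise and write $\|G\|$ for the supremum norm of a function $G$. Set $b(\mathcal M,X)=\|F_{X|\mathcal M}-F_X\|$, where $F_{X|\mathcal M}$ is the conditional distribution function of $X$ given $\mathcal M$. For $k\ge1$, define

$$\beta(k)=\sup_i\|b(\mathcal M_i,X_{i+k})\|_1,\qquad \gamma(k)=\sup_i\|b(\mathcal M_i,X_{i+k})\|_2,\qquad \phi(k)=\sup_i\|b(\mathcal M_i,X_{i+k})\|_\infty .$$

These sequences are nonincreasing, and $\beta\le\gamma\le\phi$. Any bound on them obtained with a larger filtration remains valid for $(\mathcal M_i)$. For $d=1$, $\beta$ and $\phi$ are the coefficients of Dedecker and Prieur (2005), who computed them for many non-mixing processes. Put

$$F_n(t)=\frac1n\sum_{i=1}^n\mathbf 1_{X_i\le t},\qquad F=\mathbb EF_n,\qquad D_n=\|F_n-F\|.$$

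When $d=1$ and $\sum\phi(k)<\infty$, Proposition 5 of Dedecker and Prieur (2005) gives a Hoeffding inequality for each function $h$ of bounded variation. Their Corollary 4 deduces an empirical central limit theorem for classes with a finite entropy integral in the variation norm. This excludes the indicators of half-lines, which are at mutual distance 2. The supremum of the empirical error over all $h$ with $\|dh\|\le1$ is $D_n$. We therefore ask: at what price can their inequality be made uniform in $h$, and what is the exact condition on their coefficients for Donsker's theorem?

Later work on the supremum norm used stronger coefficients $\phi_2$ and $\beta_2$, which involve two future observations. Dedecker and Prieur (2007) proved Donsker's theorem when $\phi_2(k)=O(k^{-1-\varepsilon})$ or $\beta_2(k)=O(k^{-2d-\varepsilon})$. For $d=1$, Dedecker (2010) reduced the second condition to $\beta_2(k)=O(k^{-1-\varepsilon})$. With one future observation, the results we know concern integral norms of $F_n-F$ (Dedecker and Merlevède (2007), Cuny (2017)). Inequalities of Dvoretzky–Kiefer–Wolfowitz type are known for geometrically ergodic Markov chains (Kontorovich and Weiss (2014)).

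Call a nonincreasing sequence $(a_k)_{k\ge1}$ in $[0,1]$ a *rate*. Put $a_0=1$ and $a^{-1}(u)=\sum_{k\ge0}\mathbf 1_{u<a_k}$. Theorem 1 states that the supremum of $\|D_n\|_p$, over all sequences with $\phi(k)\le a_k$, is of the exact order

$$I_{n,p}(a)=\int_0^1\min\left(1,\sqrt{\frac{a^{-1}(u)\,(p+\log(1/u))}{n}}\right)du. \tag{1.1}$$

The asymptotic theory is governed by the two conditions

$$\sum_{k\ge2}a_k\sqrt{\frac{\log k}{k}}<\infty, \tag{A}$$

$$\sum_{k\ge2}\frac1k\Big(\frac1{\log k}\sum_{i\ge k}a_i\Big)^{1/2}<\infty. \tag{B}$$

By Theorems 2 and 3, Donsker's theorem holds for all stationary ergodic sequences with $\phi(k)\le a_k$ if and only if (A) holds. It holds for all those with $\beta(k)\le a_k$ if and only if (B) holds. The critical rates are

$$\phi(k)\asymp k^{-1/2}(\log k)^{-3/2}\qquad\text{and}\qquad\beta(k)\asymp k^{-1}(\log k)^{-2}.$$

Thus the exponent required of $\phi$ drops from $1$ to $1/2$, a second future observation is not needed, and the dimension plays no role.

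Condition (B) has the form of the entropy condition of Doukhan, Massart and Rio (1995) for $\beta$-mixing sequences, specialized to orthants. Rio (1998) showed that, under $\beta$-mixing, summability is enough. Theorem 3 shows that this improvement is impossible for the weak coefficient. The reason is that the past can choose where the next fluctuation occurs without changing the conditional law of any single distant observation.

Section 2 gathers the tools. Sections 3 and 4 contain the positive results, Section 5 the lower bounds, and Section 6 some examples.

### 1.1. Notations

The positive constants $C$ and $c$ depend only on $d$. We write $\mathbb E_i=\mathbb E(\cdot|\mathcal M_i)$ and $N_m=2^{2^m}$.

For the upper bounds, we may assume that $F$ has uniform marginals on $[0,1]$. Indeed, let $F^{(e)}$ be the $e$-th marginal of $F$, and replace the $e$-th coordinate $x$ of $X_i$ by
$$F^{(e)}(x-)+U_{i,e}\big(F^{(e)}(x)-F^{(e)}(x-)\big),$$
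where the $U_{i,e}$ are iid uniform and independent of the sequence. The old empirical process is almost surely the new one composed with a deterministic map. Stationarity and ergodicity are preserved. The coefficients do not increase, because integrating out the $U_{i,e}$ turns the indicator of an orthant into a mixture of pointwise limits of such indicators.

Let $\mathcal D_r$ be the grid of mesh $2^{-r}$ in $[0,1]^d$, and let $[t]_r$ be $t$ rounded down to $\mathcal D_r$. A *link* of $\mathcal D_r$ is a pair $t'\le t$ in $\mathcal D_r$ whose coordinates differ by at most $2^{-r}$. Set

$$|G|_r=\max_{t\in\mathcal D_r}|G(t)|,\qquad w_r(G)=\max_{\text{links of }\mathcal D_r}|G(t)-G(t')|.$$

There are at most $e^{C(1+r)}$ links, and $([t]_{r-1},[t]_r)$ is always one of them. Since $w_r(F)\le d2^{-r}$, every nondecreasing function $H$ satisfies

$$\|H-F\|\le|H-F|_r+d2^{-r}. \tag{1.2}$$

## 2. Maximal inequalities

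**Lemma 1.** *Let $V_1,\dots,V_\nu$ be bounded nondecreasing random functions on $[0,1]^d$, adapted to a filtration $(\mathcal G_s)$. Let $\bar V_s=\mathbb E(V_s|\mathcal G_{s-1})$, and assume that $\|V_s-\bar V_s\|\le K$. Put $\bar H=\sum\bar V_s$ and $M=\sum(V_s-\bar V_s)$. For $p\ge1$ and $r\ge0$:*

1. *$\big\||M|_r\big\|_p\le CK\sqrt{\nu(p+r)}$.*
2. *If $\eta=K2^r(p+r)\le1$, then $\|w_r(M)\|_p\le C\sqrt\eta\,\big(2^{-r}+\big\|\,\|\bar H-F\|\,\big\|_p\big)$.*

*Proof.* Item 1 follows from Azuma's inequality and a union bound.

For item 2 we use the supermartingale of Freedman (1975). Fix a link, and write $\delta G=G(t)-G(t')$. The variable $\xi_s=\delta V_s-\delta\bar V_s$ is bounded by $2K$. Since $\delta V_s\ge0$,
$$\mathbb E(\xi_s^2|\mathcal G_{s-1})\le2K\,\mathbb E(|\xi_s|\,|\mathcal G_{s-1})\le4K\,\delta\bar V_s .$$
Let $\theta=\sqrt\eta/(2K)$. As $e^x\le1+x+x^2$ on $[-1,1]$, the two variables $\pm\theta\,\delta M-4K\theta^2\delta\bar H$ have exponential mean at most 1. Let $Z$ be the maximum of their positive parts over all links. Then $\|Z\|_p\le C(p+r)$ and
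$$w_r(M)\le2\sqrt\eta\,w_r(\bar H)+Z/\theta .$$
It remains to note that $w_r(\bar H)\le d2^{-r}+2\|\bar H-F\|$ and $(p+r)/\theta=2\sqrt\eta\,2^{-r}$. □

The next lemma is a case of the moment bounds of Dedecker and Merlevède (2015). We include its short proof.

**Lemma 2.** *If $Y_1,\dots,Y_\nu$ are bounded random functions adapted to $(\mathcal G_s)$, then*
$$\mathbb E|Y_1+\dots+Y_\nu|_r^2\le C(1+r)\sum_{i\le k}\mathbb E\big(|Y_i|_r\,|\mathbb E(Y_k|\mathcal G_i)|_r\big).$$

*Proof.* Let $\kappa=2\vee\log\operatorname{card}\mathcal D_r$. The norm of $\ell^\kappa(\mathcal D_r)$ is within a factor $e$ of $|\cdot|_r$. Its square $\psi$ has a gradient which is $2(\kappa-1)$-Lipschitz into the dual space (see Pinelis (1994)). With $S_k=Y_1+\dots+Y_k$, we get
$$\psi(S_k)-\psi(S_{k-1})\le\kappa\psi(Y_k)+\sum_{i<k}\langle\nabla\psi(S_i)-\nabla\psi(S_{i-1}),Y_k\rangle .$$
Condition the $i$-th term on $\mathcal G_i$, take expectations, and sum over $k$. □

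We shall also use a dyadic decomposition, in the manner of Peligrad, Utev and Wu (2007). Let $k_0=0$ and $\pi_0(i)=i$. For $j\ge1$, let $k_j=2^{j-1}$ and $\pi_j(i)=k_j(\lfloor i/k_j\rfloor-1)$. Then $i-\pi_j(i)\ge k_j$. Given bounded $\mathcal M_i$-measurable functions $Y_i$, put

$$H_j=\frac1n\sum_{i=1}^n\mathbb E_{\pi_j(i)}Y_i. \tag{2.1}$$

If $s2^j\le i<(s+1)2^j$, then $\pi_{j+1}(i)=(s-1)2^j\le\pi_j(i)\le s2^j$. Let $V_s$ be the part of (2.1) coming from these indices $i$, and let $\mathcal G_s=\mathcal M_{s2^j}$. The sequence $(V_s)$ is adapted, and

$$H_{j+1}=\sum_s\bar V_s,\qquad H_j-H_{j+1}=\sum_s(V_s-\bar V_s). \tag{2.2}$$

If $2^j\le n$, these sums have at most $2n/2^j$ nonzero terms.

## 3. Exponential inequality for φ-dependent sequences

**Theorem 1.** *Let $(a_k)$ be a rate and $n\ge1$, and define $I_{n,p}(a)$ by (1.1).*

1. *If $\phi(k)\le a_k$ for all $k\ge1$, then $\|D_n\|_p\le CI_{n,p}(a)$ for all $1\le p<\infty$. Stationarity is not required.*
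2. *There is a stationary ergodic sequence with $\phi(k)\le a_k$ for all $k\ge1$, such that $\|D_n\|_p\ge cI_{n,p}(a)$ for all $1\le p<\infty$.*

**Corollary 1.** *Let $A=\int_0^1\sqrt{\phi^{-1}(u)\log(1/u)}\,du$ and $B=\int_0^1\sqrt{\phi^{-1}(u)}\,du$. Then $B\le CA$, and $A$ is finite if and only if $\phi$ satisfies (A). In that case, for all $n\ge1$ and $x\ge1$,*
$$\mathbb P\big(\sqrt n\,D_n>C(A+B\sqrt x)\big)\le e^{-x}.$$

*Remark 1.* The constant $B$ is of order $1+\sum\phi(k)/\sqrt k$. This is the quantity that controls a single indicator in the inequality of Peligrad, Utev and Wu (2007). Passing to the supremum thus costs only the additive term $A$.

*Remark 2.* For $a_k=k^{-s}$, the largest value of $\mathbb ED_n$ is of order $n^{-1/2}$ if $s>1/2$, of order $n^{-1/2}(\log n)^{3/2}$ if $s=1/2$, and of order $(\log n/n)^s$ if $0<s<1/2$.

*Proof of Theorem 1, item 1.* Item 2 is proved in Section 5.1. Take $Y_i=\mathbf 1_{X_i\le\cdot}$ in (2.1), so that $H_0=F_n$. Set
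$$\Delta_j=\big\|\,\|H_j-F\|\,\big\|_p,\qquad\varphi_j=a_{k_j},\qquad\nu_j=n2^{-j},\qquad\lambda_j=p+\log(1/\varphi_j).$$
Let $J$ be the first index with $\lambda_J\ge\nu_J$. Clearly $\Delta_J\le\varphi_J$. We claim that, for $j<J$,

$$\Delta_j\le(1+C\nu_j^{-1/8})\,\Delta_{j+1}+C\varphi_j\sqrt{\lambda_j/\nu_j}. \tag{3.1}$$

Drop the index $j$ from $\varphi,\nu,\lambda$, and note that $\nu>\lambda\ge1$. By (2.2), Lemma 1 applies to $M=H_j-H_{j+1}$, with $\bar H=H_{j+1}$, $K=2\varphi/\nu$ and at most $2\nu$ terms. Let
$$r_0=\lceil\log_2(1/\varphi)\rceil,\qquad r_1=r_0+\lceil\tfrac12\log_2\nu\rceil .$$
Since $H_j$ is nondecreasing, (1.2) gives
$$\Delta_j\le\Delta_{j+1}+\big\||M|_{r_1}\big\|_p+d\varphi/\sqrt\nu .$$

Let $C_0$ be a large constant. If $\nu\le C_0\lambda^4$, then $p+r_1\le C\lambda$, and (3.1) follows from item 1 of Lemma 1.

Otherwise, write $|M|_{r_1}\le|M|_{r_0}+\sum_{r_0<r\le r_1}w_r(M)$. The first term has $\mathbb L^p$ norm at most $C\varphi\sqrt{\lambda/\nu}$. For $r=r_0+s\le r_1$, the parameter of Lemma 1 satisfies
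$$\eta_r\le C2^s(\lambda+s)/\nu\le C\nu^{-1/4},$$
which is at most 1 if $C_0$ is large enough. Summing these geometric bounds,
$$\sum_r\sqrt{\eta_r}\,2^{-r}\le C\varphi\sqrt{\lambda/\nu},\qquad\sum_r\sqrt{\eta_r}\le C\nu^{-1/8}.$$
Item 2 of Lemma 1 now gives (3.1).

The product $\prod_{j<J}(1+C\nu_j^{-1/8})$ is bounded by a constant. Hence
$$\Delta_0\le C\int_0^1\Big(\mathbf 1_{u<\varphi_J}+\sum_{j<J}\mathbf 1_{u<\varphi_j}\sqrt{\lambda_j/\nu_j}\Big)du .$$
If $u<\varphi_j$, then $a^{-1}(u)\ge k_j+1\ge2^{j-1}$, so that
$$\lambda_j/\nu_j\le2a^{-1}(u)\,(p+\log(1/u))/n .$$
The ratio $\lambda_j/\nu_j$ at least doubles at each step. It is less than 1 for $j<J$, and at least 1 for $j=J$. So the last integrand is at most a constant times that of (1.1). □

*Proof of Corollary 1.* Theorem 1 gives $\sqrt n\|D_n\|_p\le C(A+B\sqrt p)$, and we apply Markov's inequality with $p=x$. The bound $B\le CA$ holds because $q=\phi^{-1}$ is nonincreasing.

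By Fubini's theorem, (A) means that $\int_0^1\sqrt{q\log q}\,du<\infty$. This implies $A<\infty$, since $q\log(1/u)\le q\log q+u^{-1}\log(1/u)$. Conversely, if $A<\infty$, then $q(u)\le B^2u^{-2}$, so that $\log q\le2\log B+2\log(1/u)$, and (A) follows. □

## 4. Empirical central limit theorem

**Theorem 2.** *Let $(X_i)_{i\in\mathbb Z}$ be stationary and ergodic, with values in $\mathbb R^d$. Assume that $\gamma$ satisfies (A), which is the case if $\phi$ does, or that $\beta$ satisfies (B). Then $Z_n=\sqrt n(F_n-F)$ converges weakly in $\ell^\infty(\mathbb R^d)$ to a tight centered Gaussian process, with covariance $\lim_n\operatorname{Cov}(Z_n(s),Z_n(t))$.*

*Remark 3.* For $d=1$, integrating $Z_n$ against $dh$ gives the same conclusion for the whole class $\{h:\|dh\|\le1\}$. So the entropy condition in Corollary 4 of Dedecker and Prieur (2005) can be replaced by boundedness in variation.

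*Proof.* Let $f$ be a centered linear combination of indicators of orthants. Under the first assumption, $\sum_nn^{-3/2}\|\mathbb E_0\sum_{k=1}^nf(X_k)\|_2<\infty$. Under the second, $\sum_k\|f(X_0)\mathbb E_0f(X_k)\|_1<\infty$. These are the conditions for the central limit theorem in Maxwell and Woodroofe (2000) and in Dedecker and Rio (2000), respectively. So the finite-dimensional distributions converge. By Theorems 1.5.4 and 1.5.6 of van der Vaart and Wellner (1996), it remains to prove that

$$\lim_{m_0\to\infty}\limsup_{n\to\infty}\mathbb E\sup_t\big|Z_n(t)-Z_n([t]_{2^{m_0}})\big|=0. \tag{4.1}$$

*Step 1: long lags.* Let $H^L=n^{-1}\sum_{i=1}^n\mathbb E_{i-L}\mathbf 1_{X_i\le\cdot}$. For $L\ge1$, define
$$\sigma(L)=\sum_{j\ge0}2^{j/2}\gamma(k_j\vee L)\qquad\text{or}\qquad\sigma(L)=\Big(\sum_{k\ge0}\beta(k\vee L)\Big)^{1/2},$$
according to which assumption is made. We claim that

$$\sqrt n\,\mathbb E|H^L-F|_r\le C\sqrt{1+r}\,\sigma(L)\qquad\text{and}\qquad\sum_m2^{m/2}\sigma(N_m)<\infty. \tag{4.2}$$

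Let $Y_i=\mathbb E_{i-L}\mathbf 1_{X_i\le\cdot}-F$. In the first case, use (2.1) with these $Y_i$. For $2^j\le n$, Lemma 2 applied to the martingale in (2.2) gives
$$\mathbb E|H_j-H_{j+1}|_r\le C\sqrt{(1+r)2^j/n}\;\gamma(k_j\vee L).$$
For the first $j$ with $2^j>n$, we use $\mathbb E|H_j|_r\le\gamma(k_j\vee L)$. This proves the first bound. Moreover $\sigma(N_m)\le C\sum_{j>2^m}2^{j/2}\gamma(k_j)$. So the series in (4.2) is at most $C\sum_j\sqrt j\,2^{j/2}\gamma(k_j)$, which is finite by (A).

In the second case, the first bound is Lemma 2 applied to the $Y_i$, since $\|Y_i\|\le1$. For a rate $a$, put $R(L)=\sum_{k\ge L}a_k$. Grouping the indices $k\in[N_m,N_{m+1})$ shows that

$$\text{(B) holds if and only if }\sum_m2^{m/2}\sqrt{R(N_m)}<\infty. \tag{4.3}$$

With $a=\beta$ we have $\sigma(N_m)^2\le3R(N_{m-1})$, and (4.2) follows.

*Step 2: short lags.* Let $r^*=\lceil\frac23\log_2n\rceil$. Apply Lemma 1 to $H^l-H^{l+1}$, with $\mathcal G_i=\mathcal M_{i-l}$, $K=1/n$ and $p=1$. Its condition holds for all $r\le r^*$ when $n$ is large. By (1.2) and (4.2) with $2^r\asymp n$,
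$$\mathbb E\|H^{l+1}-F\|=O\big(\sqrt{\log n/n}\big),$$
uniformly in $l\ge0$. Therefore, uniformly in $l$ and $m$,

$$\sqrt n\sum_{2^m<r\le r^*}\mathbb Ew_r(H^l-H^{l+1})\le C2^{m/2}N_m^{-1/2}+O(n^{-1/6}\log n). \tag{4.4}$$

*Step 3: chaining.* For $m\ge m_0\ge3$ with $2^m<r^*$, let $r'=\min(2^{m+1},r^*)$, and define the seminorm
$$W_m(G)=\max_t\big|G([t]_{r'})-G([t]_{2^m})\big|+w_{r'}(G).$$
By monotonicity of $F_n$, the supremum in (4.1) is at most $\sum_mW_m(Z_n)+d\sqrt n\,2^{-r^*}$. We also have
$$W_m(G)\le4|G|_{r'}\qquad\text{and}\qquad W_m(G)\le2\sum_{2^m<r\le r^*}w_r(G).$$
Take $L=N_{m-3}=N_m^{1/8}\le2n^{1/12}$, and write
$$F_n-F=(H^L-F)+\sum_{l<L}(H^l-H^{l+1}).$$
From (4.2) and (4.4),
$$\mathbb EW_m(Z_n)\le C2^{m/2}\big(\sigma(N_{m-3})+N_m^{-3/8}\big)+O(n^{-1/12}\log n).$$
There are $O(\log\log n)$ values of $m$, and the first term is summable in $m$. This proves (4.1). □

## 5. Optimality of the conditions

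**Theorem 3.** *Let $(a_k)$ be a rate.*

1. *If (A) fails, there is a stationary ergodic sequence, uniformly distributed on $[0,1]$, such that $\phi(k)\le a_k$ for all $k\ge1$ and $(\sqrt nD_n)$ is not bounded in probability.*
2. *If (B) fails, there is a stationary ergodic sequence, uniformly distributed on $[0,1]$, such that $\beta(k)\le a_k$ for all $k\ge1$, $\sum\beta(k)<\infty$, and $(\sqrt nD_n)$ is not bounded in probability.*

Examples in $\mathbb R^d$ are obtained by repeating the coordinate $d$ times. In both constructions we define a stationary sequence of random distribution functions $G_i$ on $[0,1]$, with $\mathbb EG_i(t)=t$. We then put $X_i=G_i^{-1}(U_i)$, where the $U_i$ are iid uniform and independent of $(G_i)$.

### 5.1. The coefficient φ

We first build a Cantor set. Starting from $[0,1]$, at step $m\ge0$ cut each remaining interval into $2N_m+1$ equal parts, and keep the $N_m$ closed parts of even rank. Their length $\delta_m$ is at least $N_m^{-6}$. For $1\le v\le N_m$, let $K_{m,v}$ be the union of the parts of rank $2v$, and let
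$$h_{m,v}(t)=\big(1-2\operatorname{dist}(t,K_{m,v})/\delta_m\big)_+ .$$
For fixed $m$, these functions vanish at 0 and 1, and they are positive on disjoint sets. For any choice of $(v_m)$, some point $t$ satisfies $h_{m,v}(t)=\mathbf 1_{v=v_m}$ for all $m$ and $v$.

For $l\ge1$, let $m(l)$ be the largest $m\ge0$ with $12\cdot2^m\le l$, or 0 if there is none. Then $2^{m(l)}\ge l/24$ and $1/\delta_{m(l)}\le2^{6+l/2}$. Given positive integers $(q_l)$ and iid standard normal variables $(\xi_{v,i})$, define

$$G_i(t)=t+2^{-9}\sum_{l\ge1}2^{-l}\sum_{v\le N_{m(l)}}\varepsilon_{l,v,i}\,h_{m(l),v}(t),\qquad\varepsilon_{l,v,i}=\operatorname{sign}(\xi_{v,i}+\dots+\xi_{v,i-q_l+1}).$$

The perturbation has slope at most $\sum_l2^{-2-l/2}<1$, so $G_i$ is a distribution function. The sequence $(X_i)$ is a causal function of an iid sequence, hence stationary and ergodic.

**Proposition 1.** *For this sequence, $\phi(k)\le2^{-9}\sum_{l:\,q_l>k}2^{-l}$. Moreover, for all $n\ge1$ and $p\ge1$,*
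$$\|D_n\|_p\ge c\sum_{l:\,q_l\le n}2^{-l}\min\big(1,\sqrt{q_l(p+l)/n}\big).$$

*Proof.* If $q_l\le k$, then $\varepsilon_{l,v,k}$ is centered and independent of the variables with time index at most 0. This gives the bound on $\phi(k)$.

Let $W_v=(2n)^{-1/2}\sum_{-n<i\le n}\xi_{v,i}$. For $1\le i\le n$, the conditional expectation of $\varepsilon_{l,v,i}$ given all the $W$'s is $\chi_{l,i}(W_v)$, for some odd nondecreasing function $\chi_{l,i}$. If $q_l\le n$, the sum defining $\varepsilon_{l,v,i}$ has correlation $\sqrt{q_l/2n}$ with $W_v$. In that case,

$$\chi_{l,i}(w)\ge\tfrac12\min\big(1,w\sqrt{q_l/2n}\big)\qquad\text{for }w\ge0. \tag{5.1}$$

Choose $v_m$ to maximize $W_v$ over $v\le N_m$, call the maximum $W_m^*$, and let $t^*$ be the corresponding point. It is a function of the $W$'s, so
$$\mathbb ED_n\ge\mathbb E(F_n(t^*)-t^*)=2^{-9}\sum_l2^{-l}\,\frac1n\sum_{i=1}^n\mathbb E\chi_{l,i}(W^*_{m(l)}).$$
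Since $N_m\ge2$, we have $\mathbb P(W_m^*>w)\ge2\,\mathbb P(W_m^*<-w)$ for $w\ge0$. Hence each expectation on the right is at least half that of the positive part. Also $\mathbb P(W^*_{m(l)}\ge c\sqrt l)\ge c$. With (5.1), this proves the lower bound with $l$ in place of $p+l$.

Next, take the point corresponding to $v_m=1$ for all $m$, and condition on $W_1$. Since $\mathbb P(W_1\ge\sqrt p)^{1/p}\ge c$, (5.1) gives the lower bound with $p$ in place of $p+l$. Averaging the two bounds completes the proof. □

*Proof of Theorem 1, item 2.* If $q_l\le a^{-1}(2^{-l})$ for all $l$, then $q_l>k$ implies $2^{-l}<a_k$. Proposition 1 then gives $\phi(k)\le a_k$. Take $q_l=\min(a^{-1}(2^{-l}),n)$, and split the integral (1.1) over the intervals $[2^{-l},2^{1-l})$. □

*Proof of Theorem 3, item 1.* Take $q_l=\min(a^{-1}(2^{-l}),\lfloor4^l/l\rfloor)$. As above, $\phi(k)\le a_k$. By the equivalence in Corollary 1, the series $\sum2^{-l}\sqrt{l\,a^{-1}(2^{-l})}$ diverges. Therefore so does $\sum2^{-l}\sqrt{lq_l}$, and
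$$s_n=\sum_{l:\,q_l\le n}2^{-l}\min(\sqrt n,\sqrt{lq_l})\longrightarrow\infty .$$
Proposition 1 gives $\sqrt n\,\mathbb ED_n\ge cs_n$. As $(q_l)$ is nondecreasing, it also gives $\phi^{-1}(u)\le q_l$ for $u\ge2^{-l}$. Since $q_l>n$ implies $2^l>\sqrt n$, item 1 of Theorem 1 yields $\sqrt n\|D_n\|_2\le C(s_n+1)$. By the Paley–Zygmund inequality,
$$\liminf_n\mathbb P(\sqrt nD_n\ge cs_n)>0. \qquad\square$$

*Remark 4.* Controlling several future observations cannot weaken (A). Given $(G_i)$, the joint distribution function of $\nu$ distinct observations at times $\ge k$ is a product of $G_i$'s. Deleting the terms with $q_l>k$ changes this product by at most $2^{-8}\nu a_k$, and makes it independent of the past at time 0.

### 5.2. The coefficient β

We now prove item 2 of Theorem 3. The construction uses the bisection strategy behind the failure of uniform martingale laws for half-lines (Littlestone (1988), Rakhlin, Sridharan and Tewari (2015)). It has to be carried out while keeping the conditional law of a distant observation uniform.

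*Step 1: the weights.* If $a_k$ does not tend to 0, replace it by $\min(a_k,1/k)$, which still violates (B). Put
$$\theta_j=a_{2^j}-a_{2^{j+1}},\qquad J_m=[2^m,2^{m+1})\cap\mathbb N,\qquad\epsilon_m=\sum_{j\in J_m}2^j\theta_j .$$
Since $R(N_m)\le2\sum_{m'\ge m}\epsilon_{m'}$, (4.3) shows that $\sum\sqrt{2^m\epsilon_m}=\infty$. Scale down the $\theta_j$ within each $J_m$, where necessary, so that $\epsilon_m\le2^{-m}$. The series still diverges, and

$$\sum_{j:\,2^j>k}\theta_j\le a_k,\qquad\sum_{j\ge1}2^j\theta_j\le2. \tag{5.2}$$

For $l\ge1$, define $m=m_l$ by $2^m\le8l<2^{m+1}$. Let $v_l=2^{-m}\epsilon_m$ and $\rho_l=3^{-l}/2$. Each $m\ge3$ corresponds to $2^{m-3}$ values of $l$. Hence
$$\sum_lv_l\le\tfrac12\qquad\text{and}\qquad\sum_l\sqrt{v_l}=\infty .$$

*Step 2: one block.* Fix integers $\ell$ and $n$. A block of $n$ consecutive times consists of stages $l=1,\dots,\ell$, followed by idle times. With $m=m_l$, stage $l$ contains, for each $j\in J_m$,
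$$\big\lfloor n\,2^{-m}\theta_j/(2^j\rho_l)\big\rfloor$$
consecutive slots of length $2^j$. Since $\sum_{J_m}\theta_j\le2^{-2^m}\le16^{-l}$, stage $l$ lasts at most $n(3/16)^l$. So the stages fit in the block.

Each slot of stage $l$ carries an independent Bernoulli variable $\zeta$ with mean $\rho_l$. Put
$$T_l=\sum_{\text{slots of stage }l}(\text{length of the slot})\,\frac{\zeta-\rho_l}{1-\rho_l}.$$
The $T_l$ are independent and centered. Their variances are at most $nv_l/(1-\rho_l)$, and are equivalent to this quantity as $n\to\infty$. In particular $\sum_l\operatorname{Var}T_l\le n$.

Let $I_1=[1/4,3/4]$. Given $I_l$, let $A_l$ be its open middle third, which has length $\rho_l$. Let $I_{l+1}$ be its right third if $T_l>0$, and its left third otherwise. At a time $i$ in a slot of stage $l$, define
$$g_i(t)=\frac{\zeta-\rho_l}{1-\rho_l}\,f_l(t),\qquad f_l(t)=\frac{|A_l\cap[0,t]|}{\rho_l}-t .$$
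At idle times, put $g_i=0$. During a slot, $t+g_i(t)$ is the distribution function of the uniform law on $A_l$ if $\zeta=1$, and on $[0,1]\setminus A_l$ if $\zeta=0$.

Let $t^*$ be the midpoint of $I_{\ell+1}$. Then $f_l(t^*)=1-t^*$ if $T_l>0$, and $f_l(t^*)=-t^*$ otherwise. Consequently

$$\sum_{i\in\text{block}}g_i(t^*)=\sum_{l\le\ell}T_lf_l(t^*)\ge\frac14\sum_{l\le\ell}|T_l|. \tag{5.3}$$

By the central limit theorem, $\mathbb E|T_l|\ge\frac12\sqrt{nv_l}$ for large $n$. For each $s\ge1$, we can therefore choose $\ell=\ell_s$, and then a prime $n=n_s>n_{s-1}$, such that

$$\mathbb E\sum_{l\le\ell}|T_l|\ge4^s\sqrt n,\qquad\operatorname{Var}\sum_{l\le\ell}|T_l|\le n. \tag{5.4}$$

*Step 3: the stationary sequence.* Concatenate independent blocks with parameters $(\ell_s,n_s)$, and shift them by a uniform phase modulo $n_s$. This gives a stationary sequence $(g^{(s)}_i)_{i\in\mathbb Z}$. Do this independently for all $s\ge1$, and set
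$$G_i(t)=t+\sum_{s\ge1}2^{-s}g_i^{(s)}(t).$$
This is a mixture of distribution functions. The resulting sequence $(X_i)$ is a factor of the product of an iid sequence with the rotation by $(1,1,\dots)$ on $\prod_s\mathbb Z/n_s\mathbb Z$. The rotation is ergodic because the $n_s$ are distinct primes. So $(X_i)$ is ergodic.

Let $\mathcal F_0$ be generated by the phases, the variables $\zeta$ of all slots begun by time 0, and the $U_i$ with $i\le0$. It contains $\mathcal M_0$. Let $k\ge0$. If the slot containing $k$ begins after time 0, its variable $\zeta$ is independent of $\mathcal F_0$ and of $A_l$, given the phases. In that case $\mathbb E(g_k^{(s)}|\mathcal F_0)=0$. Otherwise the slot has length greater than $k$.

Time $k$ lies in a slot of stage $l$ and length $2^j$ with probability at most $2^{-m_l}\theta_j/\rho_l$. Given this event, $\mathbb E\|g_k^{(s)}\|\le2\rho_l$. Summing over the $2^{m-3}$ stages that use each $j$, we obtain

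$$\mathbb E\big\|\mathbb E(g_k^{(s)}|\mathcal F_0)\big\|\le\frac14\sum_{j:\,2^j>k}\theta_j. \tag{5.5}$$

By (5.2), $\beta(k)\le a_k$ and $\sum\beta(k)<\infty$. Since $\|g_0^{(s)}\|\le1$, (5.5) also bounds the covariances, and

$$\mathbb E\Big(\sum_{i=1}^Ng_i^{(s)}(t)\Big)^2\le N\qquad\text{for all }s,\ t,\ N. \tag{5.6}$$

*Step 4: failure of tightness.* Take $N=2n_s$. The times $1,\dots,N$ contain a complete block of the component $s$. Let $t^*$ be the point attached to the first such block. Then $N(F_N(t^*)-t^*)$ is $2^{-s}$ times the left side of (5.3), plus three remainders.

- The sum $\sum_{i\le N}(\mathbf 1_{X_i\le t^*}-G_i(t^*))$ has second moment at most $N$, by conditioning on $(G_i)$.
- The other components are independent of $t^*$. By (5.6), their contribution has second moment at most $N$.
- At most two other blocks of the component $s$ meet the window, and they are independent of $t^*$. Given the phase and $t^*$, each contributes a sum of martingale differences indexed by its slots, with second moment at most $\sum_l\operatorname{Var}T_l\le n_s$.

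It follows from (5.3) and (5.4) that $\sqrt N\,D_N\ge c2^s-O_{\mathbb P}(1)$ along $N=2n_s$. □

*Remark 5.* In this example, the conditional law of a *pair* of nearby future observations reveals the current interval $A_l$. Theorem 3 therefore does not decide whether summability of the stronger coefficient $\beta_2$ implies Donsker's theorem.

## 6. Examples

### 6.1. Example 1: linear processes

Let $X_i=\sum_{j\ge0}\alpha_j\xi_{i-j}$, where the $\xi_i$ are iid, centered and of variance 1. Assume that $s_k^2=\sum_{j\ge k}\alpha_j^2$ is finite.

**Corollary 2.** *If $X_0$ has a density bounded by $K$, then $\gamma(k)\le8Ks_k$. If moreover $\sum s_k\sqrt{\log k/k}<\infty$, the conclusion of Theorem 2 holds.*

*Proof.* Write $X_k=X'+T$, where $T=\sum_{j\ge k}\alpha_j\xi_{k-j}$. Let $G$ be the distribution function of $X'$. Since $\mathbb P(|T|\le2s_k)\ge3/4$, independence gives
$$G(u+y)-G(u)\le\tfrac43K(y+4s_k)\qquad\text{for }y\ge0.$$
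The conditional distribution function of $X_k$ given $(\xi_i)_{i\le0}$ is $G(\cdot-T)$. It is therefore within $\frac43K(|T|+5s_k)$ of its mean, and we take the $\mathbb L^2$ norm. □

The condition holds if $\alpha_j=O(j^{-1}(\log j)^{-s})$ with $s>3/2$, which is within a logarithmic factor of the summability threshold. The innovations may be discrete. For instance, take random signs and $\alpha_j=(j+1)^{-s}$ with any $s>1$. The characteristic function $\prod\cos(\alpha_jt)$ is then integrable, so the density is bounded.

### 6.2. Example 2: causal functions of iid sequences

Let $X_i=H(\xi_i,\xi_{i-1},\dots)$ be real-valued, and let $F$ be continuous with modulus of continuity $w$. Assume that replacing $(\xi_i)_{i\le0}$ by an independent copy changes $X_k$ by at most $\delta_k$ almost surely. Section 4.1 of Dedecker and Prieur (2005) gives $\phi(k)\le w(\delta_k)$. If $\delta_k$ decreases geometrically, Corollary 1 and Theorem 2 apply as soon as $w(x)=O(|\log x|^{-s})$ at 0 for some $s>1/2$.

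### 6.3. Example 3: expanding maps

For the maps of the interval satisfying inequality (4.11) of Dedecker and Prieur (2005), the time-reversed orbit has geometrically decreasing coefficients $\phi(k)$. Reversing the sample does not change $F_n$. Corollary 1 thus gives a Gaussian tail bound for $\sqrt nD_n$ under the invariant measure, uniformly in $n$.

## References

1. Cuny, C.: Invariance principles under the Maxwell–Woodroofe condition in Banach spaces. Ann. Probab. **45**, 1578–1611 (2017)
2. Dedecker, J.: An empirical central limit theorem for intermittent maps. Probab. Theory Relat. Fields **148**, 177–195 (2010)
3. Dedecker, J., Merlevède, F.: The empirical distribution function for dependent variables: asymptotic and nonasymptotic results in $\mathbb L^p$. ESAIM Probab. Stat. **11**, 102–114 (2007)
4. Dedecker, J., Merlevède, F.: Moment bounds for dependent sequences in smooth Banach spaces. Stochastic Process. Appl. **125**, 3401–3429 (2015)
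5. Dedecker, J., Prieur, C.: New dependence coefficients. Examples and applications to statistics. Probab. Theory Relat. Fields **132**, 203–236 (2005)
6. Dedecker, J., Prieur, C.: An empirical central limit theorem for dependent sequences. Stochastic Process. Appl. **117**, 121–142 (2007)
7. Dedecker, J., Rio, E.: On the functional central limit theorem for stationary processes. Ann. Inst. H. Poincaré Probab. Statist. **36**, 1–34 (2000)
8. Doukhan, P., Massart, P., Rio, E.: Invariance principles for absolutely regular empirical processes. Ann. Inst. H. Poincaré Probab. Statist. **31**, 393–427 (1995)
9. Freedman, D.A.: On tail probabilities for martingales. Ann. Probab. **3**, 100–118 (1975)
10. Kontorovich, A., Weiss, R.: Uniform Chernoff and Dvoretzky–Kiefer–Wolfowitz-type inequalities for Markov chains and related processes. J. Appl. Probab. **51**, 1100–1113 (2014)
11. Littlestone, N.: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Mach. Learn. **2**, 285–318 (1988)
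12. Maxwell, M., Woodroofe, M.: Central limit theorems for additive functionals of Markov chains. Ann. Probab. **28**, 713–724 (2000)
13. Peligrad, M., Utev, S., Wu, W.B.: A maximal $\mathbb L_p$-inequality for stationary sequences and its applications. Proc. Amer. Math. Soc. **135**, 541–550 (2007)
14. Pinelis, I.: Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. **22**, 1679–1706 (1994)
15. Rakhlin, A., Sridharan, K., Tewari, A.: Sequential complexities and uniform martingale laws of large numbers. Probab. Theory Relat. Fields **161**, 111–153 (2015)
16. Rio, E.: Processus empiriques absolument réguliers et entropie universelle. Probab. Theory Relat. Fields **111**, 585–608 (1998)
17. van der Vaart, A.W., Wellner, J.A.: Weak convergence and empirical processes. Springer, New York, 1996
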